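# Exponential Noise Tails Stop Exploration in Gaussian Process-Based Search with Inverse-Distance Weights on Continuous Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process-based search (GPS) algorithm of Sun, Hong, and Hu converges on every finite solution set, and its authors asked whether this extends to continuous sets. We show that it does not for the unmodified algorithm, with exact sampling, a fixed number of replications, inverse-distance weights, and a Hölder correlation function satisfying their product inequality. Suppose that the simulation outputs have bounded sixth moments and right tails that are uniformly at least exponential. Then, with probability one, the closure of the set of all solutions ever simulated has box dimension zero and misses any prescribed point. For every continuous objective with countably many maximizers, even the best solution ever visited therefore keeps a positive optimality gap. For Lipschitz objectives and additive noise with an exponential tail, we deduce a hitting-time lower bound for the discrete algorithm on fine grids. The tail assumption cannot be dropped: with sub-Gaussian outputs, one solution per iteration, and a weight exponent above the dimension, the simulated solutions are dense.

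*Subject classifications:* optimization via simulation; Gaussian process-based search; nonconvergence.

## 1. Introduction

An algorithm for optimization via simulation must decide where to simulate and which solution to report. A poor reporting rule can be corrected afterwards, by smoothing the outputs or by running a selection procedure on the visited solutions. Nothing can be corrected if the search never comes near the optimum. Exploration is therefore the minimal requirement for global convergence.

The Gaussian process-based search (GPS) algorithm of Sun et al. (2014) was designed to explore without being forced to. It draws each solution in proportion to the probability, under a Gaussian surrogate, that the solution beats the sample-best value. The surrogate replaces kriging weights by explicit convex weights, such as those of Shepard (1968), so no matrix is inverted. Its variance stays positive away from the data, and Sun et al. use this fact to prove global convergence on finite sets. The first problem they leave open is convergence on continuous sets.

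One obstacle is immediate. On a continuous set no solution is revisited, so unbounded noise drives the sample-best value to infinity. This concerns only the reporting rule, and it also affects blind search, whose samples are dense. The substantive question is whether GPS still explores. We prove three results under the regularity conditions of §2.

1. If the right tail of the output is uniformly at least exponential, GPS stays forever in a compact set of dimension zero, which misses any given point with probability one (Theorem 1). This holds in every dimension and for every process variance, weight exponent, batch size, and number $r\ge2$ of replications. A concave quadratic with an arbitrarily small amount of centered exponential noise is a counterexample.
2. For a Lipschitz objective with countably many maximizers and additive noise with an exponential tail, the discrete algorithm on a fine grid $\Theta$ keeps a fixed gap, with high probability, for $\exp(A\sqrt{\log|\Theta|})$ draws, for every $A$ (Theorem 2). Blind search closes a fixed gap in a bounded expected number of draws.
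3. If the outputs are sub-Gaussian, the weight exponent exceeds the dimension, and one solution is drawn per iteration, the draws are dense (Theorem 3).

The failure comes from the way the surrogate treats noise. Next to a simulated solution, the surrogate variance is essentially the estimated variance of that solution's sample mean. In an unexplored region, the weights average such terms away. As the sample-best value rises, small neighborhoods of solutions with large sample variances outbid the unexplored regions. Sampling these neighborhoods produces new solutions with large sample variances, fast enough to sustain the process indefinitely.

Earlier work falls into three groups. The first changes the algorithm. Sun et al. (2018) prove convergence of a variant of GPS tailored to continuous problems. X. Wang et al. (2025) prove convergence for Gaussian process-based random search with known noise variances and a sampling density that is bounded below. Our results concern the original sampling distribution and show that some such change is necessary.

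The second group studies expected improvement. Without noise, Vazquez and Bect (2010) obtain dense sampling when the kriging variance cannot vanish away from the data. Yarotsky (2013) constructs a failure for a kernel without this property, and Bull (2011) constructs one caused by estimating the prior's parameters. Both use specially chosen objectives. In Theorem 1 the parameters are fixed, the variance does stay positive away from the data, and the objective need not be chosen. J. Wang et al. (2025) analyze the best noisy observation as a threshold for expected improvement, under Gaussian noise and kriging.

The third group studies noisy blind search (Devroye and Krzyżak 2002, Chia and Glynn 2013). There the noise affects which solution is reported, but not which solutions are visited.

Section 2 defines the algorithm, and §3 bounds the normalizing constant of its sampling distribution. The two negative results are proved in §4 and the positive one in §5. Section 6 concludes.

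## 2. The GPS Algorithm on a Continuous Set

Consider the problem
$$g^*=\sup_{x\in\Omega}g(x),\qquad g(x)=\mathrm E[G(x)],$$
where $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. We rescale $\Omega$ to have diameter one. Throughout, the law of $G(x)$ is measurable in $x$ and $\sup_x\mathrm E[G(x)^6]<\infty$. The letter $C$ denotes a positive constant that may depend on the problem and on fixed parameters, and may change between occurrences. We write $B(x,t)$ for a closed ball.

The algorithm has parameters $\sigma,\sigma_0>0$, $\underline M\in\mathbb R$, and integers $s\ge1$ and $r\ge2$. It draws solutions $x_1,x_2,\ldots$ in batches of size $s$ and takes $r$ independent observations at each. If these have sample mean $\bar G_i$ and sample variance $\hat\sigma_i^2$ at $x_i$, it records
$$y_i=\max\{\bar G_i,\underline M\},\qquad v_i=\max\{\hat\sigma_i^2,\sigma_0^2\}/r\ \ge\ v_0:=\sigma_0^2/r.$$
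The surrogate uses a correlation function $\gamma$ and weights $\lambda_i$.

**Condition 1.** We have $\gamma(x,x')=h(\|x-x'\|)$, where $h\ge0$ is decreasing, $h(0)=1$, and $0<1-h(t)\le Ct^\alpha$ for $t>0$ and some $\alpha\in(0,1]$. Moreover, $\gamma(x',x'')\ge\gamma(x,x')\gamma(x,x'')$ on $\Omega$.

**Condition 2.** Given data points $x_1,\ldots,x_m$,
$$\lambda_i(x)=\frac{w(\|x-x_i\|)}{\sum_{j\le m}w(\|x-x_j\|)},$$
extended continuously to the data points. On $(0,1]$, $w$ is decreasing, $t^Cw(t)$ is increasing, and $C^{-1}t^{-b}\le w(t)\le Ct^{-b}$ for some $b>0$.

**Remark 1.** The product inequality is that of Sun et al. (2014). Our conditions hold for $h(t)=\exp(-at^\alpha)$, with $a>0$ and $0<\alpha\le1$, combined with either of their two weight families, namely negative powers of $t$ or of $1-h(t)$. Their experiments use $\alpha=1/2$ and $b=4$. They also list $\exp(-at^2)$ as admissible, but it violates the product inequality when $x$ is the midpoint of $x'$ and $x''$. We do not cover it.

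By Proposition 1 of Sun et al. (2014), the surrogate has mean and variance
$$\mu_m(x)=\sum_i\lambda_i(x)y_i,\qquad V_m(x)=\tilde\sigma_m^2(x)+\sum_i\lambda_i(x)^2v_i,$$
where
$$\tilde\sigma_m^2(x)=\sigma^2\sum_{i,j}\lambda_i(x)\lambda_j(x)\big[1-\gamma(x,x_i)-\gamma(x,x_j)+\gamma(x_i,x_j)\big].\tag{1}$$
Let $\bar\Phi$ be the standard normal tail function, and put
$$c_m=\max_{i\le m}y_i,\qquad z_m=\frac{c_m-\mu_m}{\sqrt{V_m}}\ge0,\qquad p_m=\bar\Phi(z_m),\qquad Z_m=\int_\Omega p_m\le1.$$
Set $z_0\equiv0$. The number of data points available for draw $n$ is $m(n)=s\lfloor(n-1)/s\rfloor$.

**GPS Algorithm.** For $n=1,2,\ldots$, draw $x_n$ from the density $p_{m(n)}/Z_{m(n)}$, simulate it $r$ times, and record $(y_n,v_n)$.

This is the algorithm of Sun et al. with the sum over solutions replaced by an integral. We assume exact sampling, as their acceptance-rejection scheme provides.

Let $\mathcal F_n$ be generated by the first $n$ draws and their outputs, and let $\mathcal G_n$ be generated by $\mathcal F_{n-1}$ and $x_n$. Define the step lengths
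$$D_n=\min_{i\le m(n)}\|x_n-x_i\|\quad(n>s),\qquad D_n=1\quad(n\le s).$$

By Condition 1, each bracket in (1) is at least $(1-\gamma(x,x_i))(1-\gamma(x,x_j))\ge0$. Hence
$$\sigma^2\Big[1-h\big(\min_i\|x-x_i\|\big)\Big]^2\le\tilde\sigma_m^2(x)\le2\sigma^2\sum_i\lambda_i(x)\big(1-\gamma(x,x_i)\big).\tag{2}$$
The lower bound is Proposition 2 of Sun et al. (2014). The Cauchy–Schwarz inequality and the product inequality give, respectively,
$$V_m\ge v_0/m,\qquad|\gamma(x,x'')-\gamma(x',x'')|\le C\|x-x'\|^\alpha.\tag{3}$$

For $z\ge0$ we use the standard bounds $e^{-z^2/2}/(C(1+z))\le\bar\Phi(z)\le e^{-z^2/2}$ and $|(\log\bar\Phi)'(z)|\le1+z$. We also use the conditional Borel–Cantelli lemma: with probability one (w.p.1), a sequence of adapted events occurs finitely often if and only if its one-step conditional probabilities have a finite sum.

## 3. Properties of the Sampling Distribution

An unexplored region is eventually sampled unless $Z_m$ is much larger than the values of $p_m$ there. We therefore need a lower bound on $Z_m$. The first step is to show that a draw rarely falls extremely close to an earlier one.

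### 3.1. Local Flatness

For $a\in\Omega$, let $\mathcal A(a,t)=\{x\in\Omega:t/2\le\|x-a\|\le t\}$. By convexity, $\Omega$ contains a cone of fixed size with apex $a$. So $\mathcal A(a,t)$ has volume at least $t^d/C$ for small $t$.

**Proposition 1.** *Assume Conditions 1 and 2. Let $H$ be sufficiently large and $\delta=H^{-5/\min\{1,b\}}$. Suppose that $m\le e^H$, $c_m-\underline M\le H$, $a\in\Omega$, and*
$$\sum_{j\le m,\ x_j\ne a}\|a-x_j\|^{-b}\le\rho^{-b}.$$
*Suppose also that one of the following holds:*

*(i) $a$ is a data point and $\rho\le e^{-H/b}$;*

*(ii) $a$ is not a data point, $z_m(a)\le H^2$, and $\rho\le e^{-2H/\alpha}$.*

*Then, for $0<u\le1/2$,*
$$\int_{\Omega\cap B(a,u\delta\rho)}p_m\le Cu^d\int_{\mathcal A(a,\delta\rho)}p_m .$$

The proof is in the appendix. The conclusion is trivial for $m=0$, where we regard conditions on $c_m$ as vacuous.

### 3.2. The Normalizing Constant

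**Condition 3.** There is $\theta>0$ such that $\Pr\{G(x)>t\}\ge\theta e^{-t/\theta}$ for all $x\in\Omega$ and $t\ge0$.

This holds for a bounded objective plus centered exponential, gamma, Laplace, or lognormal noise of any positive scale.

**Lemma 1.** *Under Conditions 1–3, w.p.1, $c_m\ge(\log m)/C$ for all large $m$, and $\log(1/Z_m)=o(c_m^2)$ as $m\to\infty$ through multiples of $s$.*

**Proof.** We have $\Pr\{y_n>t\mid\mathcal G_n\}\ge\theta^re^{-rt/\theta}$. For $t=\theta\log m/(2r)$ this gives $\Pr\{c_m\le t\}\le(1-\theta^rm^{-1/2})^m$, which is summable. The first claim follows.

Fix $U\ge1$, and call $x_n$ *volatile* if $v_n\ge U$. One replication is at most $C$ with probability at least $1/2$, and Condition 3 applies to another. Hence $\Pr\{v_n\ge U\mid\mathcal G_n\}\ge q$ for some $q=q(U)>0$. We show that some volatile point is always reasonably far from all other points.

*Step 1: cells.* For a large integer $H$, take $\delta$ from Proposition 1 and set
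$$\nu=\lceil\sqrt H\rceil,\qquad J=\lceil4H/\log H\rceil,\qquad\zeta=\delta H^{-6-1/b},$$
$$\epsilon_j=e^{-(4+1/b+2/\alpha)Hj},\qquad\rho_{j,t}=\epsilon_je^{-(2+1/b)H}\zeta^t.$$
Since $\zeta^\nu\ge e^{-H}$, we have $\rho_{j,t}>\sqrt d\,\epsilon_{j+1}$ for $t\le\nu$.

For each level $j=1,\ldots,J+1$, partition $\mathbb R^d$ into cubic cells of side $\epsilon_j$, with a uniform random shift. The shifts are independent of the algorithm and are treated as known at time zero. Call a point *interior* if, for every $j\le J$, it is farther than $e^{-2H}\epsilon_j$ from the walls of level $j$. The following event fails with probability at most $2dJe^{-H}$.

(E1) Every $x_n$ with $n\le e^H$ is interior.

A draw that lands in a level-$j$ cell holding $t\ge1$ points is a *collision* if it is within $\rho_{j,t}$ of one of them. A cell is *open* if its first point is volatile, it holds fewer than $\nu$ points, and it has had no collision.

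Draw $n$ is *regular* if $n\le e^H$, $c_{m(n)}-\underline M\le H$, and every earlier $x_l$ is interior and satisfies $z_{m(l)}(x_l)\le H^2$. Regularity is decided before the draw is made. A *level-$j$ trial* is a regular draw that lands in an open level-$j$ cell. A trial is a *success* if it is volatile and is not a collision.

*Step 2: trials.* Consider a regular draw, an open level-$j$ cell with $t$ points, and one of these points, $a$. Counting the other points outside and inside the cell separately,
$$\sum_{x_l\ne a}\|a-x_l\|^{-b}\le e^H(e^{-2H}\epsilon_j)^{-b}+\nu\rho_{j,t-1}^{-b}\le H\rho_{j,t-1}^{-b}.$$
Apply Proposition 1 with $\rho=H^{-1/b}\rho_{j,t-1}$ and $u=H^{-6}$, using case (ii) if $a$ belongs to the current batch. Then $u\delta\rho=\rho_{j,t}$, and $\mathcal A(a,\delta\rho)$ lies in the cell.

Given the past, and given that the draw is a level-$j$ trial, it is therefore a collision with probability at most $C\nu H^{-6}\le H^{-4}$. It is a success with probability at least $q/2$. Consider three more events.

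(E2) At every level $j\le J$ and for every $T$, the first $T$ trials include at most $T/(2\nu)$ collisions.

(E3) At every level $j\le J$ and for every $T\ge\nu/4$, the first $T$ trials, if they occur, include at least $qT/4$ successes.

(E4) No $n\le e^H$ has both $Z_{m(n)}\ge e^{-H^3}$ and $z_{m(n)}(x_n)>H^2$.

Compare the trials with independent Bernoulli sequences. By the maximal inequality for sample means, (E2) fails with probability at most $2J\nu H^{-4}$. By Chernoff's bound, (E3) fails with probability at most $J\sum_{T\ge\nu/4}e^{-qT/16}$. Event (E4) fails with probability at most $\exp(H+H^3-H^4/2)$. These bounds are summable in $H$, so w.p.1 (E1)–(E4) hold for all large $H$.

*Step 3: an open cell exists.* Let $m_0$ be the end of the first batch that contains a volatile point. For all large $H$, that point is the first in its level-1 cell, and $Z_m\ge e^{-H^3}$ for $m<m_0$.

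Take a multiple $m$ of $s$ with $m_0\le m\le e^H$ and $c_m-\underline M\le H$. Suppose for now that the first $m$ draws are regular. Let $A_j$ count the level-$j$ cells whose first point is volatile after these draws. Thus $A_1\ge1$.

Suppose that $A_j\ge1$ and no level-$j$ cell is open. There have been at most $\nu A_j$ trials at this level, so by (E2) at most $A_j/2$ cells were closed by collisions. The others were filled, which took at least $(\nu-1)A_j/2\ge\nu A_j/4$ trials. By (E3), there were at least $q\nu A_j/16\ge H^{1/3}A_j$ successes.

A success is farther than $\sqrt d\,\epsilon_{j+1}$ from every earlier point, so it is the first point of its level-$(j+1)$ cell. Hence $A_{j+1}\ge H^{1/3}A_j$. Since $H^{J/3}>m$, this cannot happen at all levels $j\le J$. Some cell is therefore open.

*Step 4: the bound.* The first point $x_i$ of that cell is volatile and is farther than $\epsilon_{J+1}$ from the other data points. Within distance $e^{-H/b}\epsilon_{J+1}/C$ of $x_i$, we have $\lambda_i\ge1/2$, so $V_m\ge U/4$ and $z_m\le2H/\sqrt U$. It follows that
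$$\log(1/Z_m)\le2H^2/U+CH^2/\log H.\tag{4}$$
The right-hand side is below $H^3$. By (E1), (E4), and induction over batches, the regularity supposed in Step 3 therefore holds for all the $m$ considered there.

For large $m$, apply (4) with $H=\lceil\max\{\log m,c_m-\underline M\}\rceil\le Cc_m$. We obtain $\limsup c_m^{-2}\log(1/Z_m)\le C/U$, where $C$ does not depend on $U$. Let $U\to\infty$ through the integers. □

## 4. Collapse of the Search

By Lemma 1, late draws will occur only where the nearby outputs are unusually large or unusually variable. We first show that draws of this kind cannot travel far.

### 4.1. Draws Attracted by Noise

Give $x_n$ a *mark* $\xi_n\ge0$, a fixed function of $(y_n,v_n)$ with $\mathrm E[\xi_n^6\mid\mathcal G_n]\le C$. Call $x_n$ *$K$-hot* if $n>s$ and
$$\sum_{i\le m(n)}\lambda_i(x_n)\xi_i\ge K.$$

Fix $0<\eta<\min\{1,b\}$ and a point $x^*\in\Omega$, which we take as the origin. Let $R_n=\min_{i\le n}\|x_i\|$, which is positive w.p.1. We measure the size of draw $n>s$ in one of two ways:
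$$\text{(A)}\ \ \psi_n=D_n^\eta,\qquad\qquad\text{(B)}\ \ \psi_n=\left(\min\Big\{1,\frac{D_n}{\|x_n\|}\Big\}\frac{R_n}{\|x_n\|}\right)^{\eta}.$$
In both cases $\psi_n\le1$, and we set $\psi_n=1$ for $n\le s$. Size (A) measures spreading, and size (B) measures progress toward $x^*$.

**Lemma 2.** *Assume Conditions 1 and 2, and use either size. There is a constant $C$ such that, for all sufficiently large $K$ and every bounded random index $\tau$ with $\{n\le\tau\}\in\mathcal G_n$ for all $n$,*
$$\mathrm E\sum_{n\le\tau}\psi_n1\{x_n\text{ is }K\text{-hot}\}\le\frac CK\,\mathrm E\sum_{n\le\tau}\psi_n .$$

**Proof.** Give the balls $B=B(a,\ell)$ of $\mathbb R^d$ the measure $d\Lambda=\ell^{-d-1}\,d\ell\,da$. By scaling, for a constant $C_0\in(0,\infty)$,
$$\|x-x'\|^{-b}=C_0\int1\{x,x'\in B\}\,\ell^{-b}\,d\Lambda.\tag{5}$$
This decomposition is familiar from the Coulomb kernel (Fefferman and de la Llave 1986).

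*Step 1: the excess of a ball.* Choose a constant $\kappa$ with $\mathrm E[\xi_n\mid\mathcal G_n]\le\kappa-1$. Let $T_B$ be the index of the first draw in $B$. Let $e_B(j)$ be the positive part of the sum of $\xi_n-\kappa$ over the first $j$ draws in $B$. Set $e_B(j)=0$ if $j=0$ or if there are fewer than $j$ such draws.

The conditionally centered marks of the successive draws in $B$ sum to a martingale $S_j$. Burkholder's inequality gives $\mathrm E[S_j^6\mid\mathcal G_{T_B}]\le Cj^3$. Since $e_B(j)\le(S_j-j)^+\le S_j^6/j^5$,
$$\mathrm E\Big[\sum_je_B(j)\,\Big|\,\mathcal G_{T_B}\Big]\le C\qquad\text{on }\{T_B<\infty\}.\tag{6}$$

If $x_n$ is $K$-hot and $K$ is large, Condition 2 gives
$$\sum_{i\le m(n)}\|x_n-x_i\|^{-b}(\xi_i-\kappa)\ge KD_n^{-b}/C.$$
Let $j_{B,n}$ count the points $x_1,\ldots,x_{m(n)}$ in $B$. By (5),
$$K\le C\int1\{x_n\in B\}\,(D_n/\ell)^b\,e_B(j_{B,n})\,d\Lambda.\tag{7}$$
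Only balls with $\ell\ge D_n/2$ contribute to this integral.

*Step 2: weights on balls.* In the two cases, define
$$\text{(A)}\ \ \omega_n(B)=\min\{\ell,1/\ell\}^\eta,\qquad\qquad\text{(B)}\ \ \omega_n(B)=\left(\frac{\ell R_n}{(\|a\|+\ell)^2}\right)^\eta.$$
These weights are $\mathcal G_n$-measurable and nonincreasing in $n$. We claim that
$$\psi_n(D_n/\ell)^b\le C\omega_{m(n)}(B)\qquad\text{if }n>s,\ x_n\in B,\ \ell\ge D_n/2,\tag{8}$$
$$\int1\{T_B=n\}\,\omega_n(B)\,d\Lambda\le C\psi_n.\tag{9}$$
Write $x=x_n$, $D=D_n$, and $m=m(n)$.

In case (A), (8) follows from $D\le\min\{1,2\ell\}$ and $\eta<b$. In case (B), we have $\|a\|+\ell\le\|x\|+2\ell\le(2\ell/D)(\|x\|+D)$. Hence
$$\omega_m(B)^{1/\eta}\ge\frac D{4\ell}\cdot\frac{DR_m}{(\|x\|+D)^2}\ge\frac D{36\ell}\,\psi_n^{1/\eta}.$$
For the last inequality, use $R_m\ge R_n$ if $D\le2\|x\|$, and $R_m\ge D-\|x\|\ge D/2$ otherwise. Since $(D/\ell)^b\le2^b(D/\ell)^\eta$, this proves (8).

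For $n>s$, a ball with $T_B=n$ contains $x$ but not the data point nearest to $x$. At radius $\ell$, the centers of such balls have volume at most
$$C\ell^d\min\{1,D/\ell\}.\tag{10}$$
In case (A), the integral in (9) is thus at most $C\int_0^\infty\min\{1,D/\ell\}\ell^{\eta-1}d\ell\le CD^\eta$. In case (B), it is at most
$$C\int_0^\infty\min\{1,D/\ell\}\left(\frac{\ell R_n}{\max\{\ell,\|x\|\}^2}\right)^\eta\frac{d\ell}\ell.$$
Replacing the minimum by one bounds this by $C(R_n/\|x\|)^\eta$. Replacing the maximum by $\|x\|$ instead bounds it by $C(DR_n/\|x\|^2)^\eta$. The smaller bound is $C\psi_n$. For $n\le s$, the volume bound $C\ell^d$ gives (9) in both cases.

*Step 3: summation.* Multiply (7) by $\psi_n$, apply (8), and sum over the hot draws $n\le\tau$. For fixed $B$ and $j\ge1$, the indices with $x_n\in B$ and $j_{B,n}=j$ belong to a single batch, and they satisfy $T_B\le m(n)$. Therefore
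$$K\sum_{n\le\tau}\psi_n1\{x_n\text{ is }K\text{-hot}\}\le Cs\int1\{T_B\le\tau\}\,\omega_{T_B}(B)\sum_je_B(j)\,d\Lambda.$$
Take expectations, and apply (6) and then (9). □

### 4.2. Nonconvergence of the GPS Algorithm

Let $\mathcal S$ be the closure of $\{x_1,x_2,\ldots\}$. The following is our main result.

**Theorem 1.** *Run the GPS algorithm of §2 under Conditions 1–3, with any $\sigma,\sigma_0>0$, $\underline M$, $s\ge1$, and $r\ge2$.*

*(i) W.p.1, $\sum_nD_n^\eta<\infty$ for every $\eta>0$, and $\mathcal S$ has upper box dimension zero.*

*(ii) For every fixed $x^*\in\Omega$, $\Pr\{x^*\in\mathcal S\}=0$.*

*(iii) If $g$ is continuous and has at most countably many maximizers, then $\sup_ng(x_n)<g^*$ w.p.1.*

**Proof.** Use the marks $\xi_n=|y_n|+\sqrt{v_n}$, whose conditional sixth moments are bounded. Fix $\eta$ and either size, and choose $K$ so that $C/K\le1/2$ in Lemma 2.

At any $x$ with $\sum_i\lambda_i(x)\xi_i<K$, we have $\mu_m(x)\le K$ and, by (2), $V_m(x)\le2\sigma^2+K^2$. Put $m=m(n)$. By Lemma 1, w.p.1 for all large $n$,
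$$\Pr\{x_n\text{ is not }K\text{-hot}\mid\mathcal F_{n-1}\}\le\frac1{Z_m}\exp\Big(-\frac{(c_m-K)^2}{4\sigma^2+2K^2}\Big)\le e^{-(\log m)^2/C}.$$
These bounds are summable, so w.p.1 only finitely many draws are not hot.

Let $\tau$ be the largest $n\le N$ such that at most $j$ of the first $n$ draws are not hot. Lemma 2 gives
$$\mathrm E\sum_{n\le\tau}\psi_n\le j+\tfrac12\,\mathrm E\sum_{n\le\tau}\psi_n,$$
so the expectation is at most $2j$. Letting $N\to\infty$ and then $j\to\infty$ shows that $\sum_n\psi_n<\infty$ w.p.1.

Size (A), with a sequence $\eta\downarrow0$, gives the first claim in (i). By (10), for $\ell\le1$ the union of the balls $B(x_n,\ell)$ has volume at most
$$C\ell^d\sum_n\min\{1,D_n/\ell\}\le C\ell^{d-\eta}\sum_nD_n^\eta.$$
Every $3\ell$-separated set of draws therefore has $O(\ell^{-\eta})$ elements. As $\eta$ is arbitrary, (i) follows.

For (ii), use size (B). If $n>s$ and $R_n<R_{n-1}$, then $R_n=\|x_n\|$, $\psi_n=\min\{1,D_n/R_n\}^\eta$, and $R_{n-1}\le R_n+D_n$. Since $\psi_n\to0$, all sufficiently large such $n$ satisfy
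$$\log(R_{n-1}/R_n)\le D_n/R_n\le\psi_n.$$
Summing over $n$ gives $\lim_nR_n>0$, which is (ii).

By (ii), the compact set $\mathcal S$ contains no maximizer w.p.1. This proves (iii). □

### 4.3. A Lower Bound on Fine Grids

Theorem 1 also limits the discrete algorithm, whose convergence cannot be uniform in the mesh. Let $\Omega$ be a cube, divide it into $Q^d$ equal subcubes, and let $\Theta_Q$ be the set of their centers. Let $x_1',x_2',\ldots$ be the draws of the algorithm of Sun et al. (2014) on $\Theta_Q$, with exact sampling. All parameters, including $h$ and $w$, stay fixed in the coordinates of $\Omega$ as $Q$ grows.

**Theorem 2.** *Assume Conditions 1–3. Let $G(x)=g(x)+W$, where $g$ is Lipschitz with at most countably many maximizers, the law of $W$ does not depend on $x$, and $\mathrm E[e^{tW}]<\infty$ for some $t>0$. For every $\pi>0$ there is $\Delta>0$ such that, for every $A>0$,*
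$$\liminf_{Q\to\infty}\ \Pr\Big\{g(x_n')\le g^*-\Delta\ \text{ for all }n\le\exp\big(A\sqrt{\log|\Theta_Q|}\big)\Big\}\ge1-\pi.$$

**Proof.** By Theorem 1, choose $\Delta$ so that the continuous algorithm satisfies $\sup_ng(x_n)\le g^*-2\Delta$ with probability at least $1-\pi$. Let $N_Q=\exp(A\sqrt{\log|\Theta_Q|})=Q^{o(1)}$.

The exponential moment gives $c_m=O(\log m)$ w.p.1. By Lemma 1, with probability tending to one,
$$Z_{m(n)}\ge Q^{-\alpha/4}\qquad\text{for all }n\le N_Q.\tag{11}$$

Write $[x]$ for the center of the subcube containing $x$, and use primes for the discrete algorithm. Say that the two runs *agree* as long as $x_i'=[x_i]$, these centers are distinct, and the runs receive the same noise. Then $v_i'=v_i$ and $y_i'=y_i+O(1/Q)$.

Suppose that the runs agree before draw $n\le N_Q$, and let $m=m(n)\ge1$. Let $x$ be at distance at least $Q^{-1/2}$ from the data. Condition 2 gives $\lambda_i'([x])=(1+O(Q^{-1/2}))\lambda_i(x)$. Put $\varepsilon=N_QQ^{-\alpha/2}$. The nonnegativity of the terms in (1), together with (3), gives
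$$V_m'([x])=(1+O(\varepsilon))V_m(x),\qquad z_m'([x])=(1+O(\varepsilon))z_m(x)+O(\varepsilon).$$
Hence $|p_m'([x])-p_m(x)|\le C\varepsilon$.

The remaining $x$ have volume at most $C\varepsilon$. The laws of $x_n'$ and $[x_n]$ thus differ by at most $C\varepsilon/Z_m$ in total variation, and for $m=0$ they coincide. The probability that $x_n$ lands in an occupied subcube is also at most $C\varepsilon/Z_m$.

Couple each pair of draws maximally. The probability that (11) holds and agreement fails by draw $N_Q$ is at most $CN_Q^2Q^{-\alpha/4}\to0$. Under agreement, $g(x_n')\le g(x_n)+C/Q$, and the theorem follows. □

## 5. Exploration Under Light-Tailed Noise

Under normal noise the sample-best value also diverges, and the probability of improvement in unexplored regions also tends to zero. One might therefore expect the same failure. We show that it does not occur when $b>d$ and $s=1$.

**Theorem 3.** *Assume Conditions 1 and 2 with $b>d$, and let $s=1$. If $\sup_x\mathrm E\exp(\theta G(x)^2)<\infty$ for some $\theta>0$, then $\mathcal S=\Omega$ w.p.1.*

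**Proof.** *Step 1: an empty ball forces long steps.* Suppose that some fixed ball centered in $\Omega$ is never visited, with positive probability. On this event, (2) bounds $V_m$ below on the concentric ball of half the radius. The conditional probability that $x_{m+1}$ lands there is therefore at least
$$\exp\big(-C(c_m-\underline M)^2\big)\big/(CZ_m).$$
By the conditional Borel–Cantelli lemma, these numbers have a finite sum. Since $Z_m\le1$ and $c_m$ is nondecreasing, $m\exp(-C(c_m-\underline M)^2)\to0$. The moment assumption gives $c_m^2\le C\log m$ eventually, and hence $Z_m\ge m^{-C}$ eventually.

For a large constant $A$, the events $D_m<m^{-A}$ and $z_{m-1}(x_m)^2>A\log m$ then have summable conditional probabilities. So there are constants $A\ge1$, $m_0$, and $\pi>0$ such that, with probability at least $\pi$,
$$c_m-\underline M\le\log\max\{m,m_0\}\qquad(m\ge1),\tag{12}$$
$$c_m\ge\sqrt{(\log m)/A},\qquad D_m\ge m^{-A},\qquad z_{m-1}(x_m)^2\le A\log m\qquad(m\ge m_0).\tag{13}$$

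Fix $0<\eta<(1-d/b)/A$. For large $N$, let $\tau$ be the minimum of $N$ and the first index at which (12) or (13) fails. Then $\{n\le\tau\}\in\mathcal F_{n-1}$, and
$$\Psi:=\mathrm E\sum_{n\le\tau}D_n^\eta\ge\pi(N-m_0)N^{-A\eta}.$$
We obtain a contradiction by proving that $\Psi=O(N^{d/b})$.

*Step 2: three classes of draws.* First, use the marks $\xi_n=|y_n|+v_n^2$. By Lemma 2, we may fix $K$ so that the $K$-hot draws contribute at most $\Psi/4$.

Second, consider the draws $n\ge3$ with $\lambda_i(x_n)\ge1-\epsilon$ for some $i$. For small $\epsilon$, Condition 2 and the triangle inequality give $\|x_n-x_i\|\le C\epsilon^{1/b}\|x_i-x_j\|$ for every other $j<n$. For fixed $i$, the $k$th such draw thus has $D_n\le(C\epsilon^{1/b})^kD_i$. Fix $\epsilon$ so that this class contributes at most $\Psi/4$.

Third, consider the draws with $n\le N^{d/b}$, $n=\tau$, or $D_n\ge\beta N^{-1/b}$, where $\beta\in(0,1)$ is fixed below. By a packing bound there are $O(N^{d/b})$ of them.

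*Step 3: the remaining draws.* Let $x=x_n$, with $n\le\tau$, belong to none of these classes, and put $m=n-1$. The data points farther than $\sqrt\beta$ from $x$ have total weight at most $CN\beta^{-b/2}D_n^b\le C\beta^{b/2}$. By (2), we may fix $\beta$ so that
$$\tilde\sigma_m^2(x)\le\min\{1/(4A^2),\ \epsilon v_0/2\}.$$

Since $x$ is not hot, $\mu_m(x)\le K$. Then (13) forces $V_m(x)\ge1/(2A^2)$ for large $N$. Let $i$ maximize $\lambda_i(x)v_i$. We have
$$\lambda_i(x)v_i\ge\sum_j\lambda_j(x)^2v_j\ge\frac1{4A^2},\qquad\lambda_i(x)v_i^2\le K.$$
It follows that $v_i\le C$, $\lambda_i(x)\ge1/C$, and $V_m(x)\le(1-\epsilon/2)v_i$. With $t=\|x-x_i\|$, we obtain $D_n\le t\le CD_n$ and
$$N+\sum_{j\le m}\|x-x_j\|^{-b}\le Ct^{-b}.\tag{14}$$

Take $\delta$ from Proposition 1 with $H=\log N$. For $j\le k$, define
$$\varrho(j,k)=\Big(N+\sum_{l\le k,\ l\ne j}\|x_j-x_l\|^{-b}\Big)^{-1/b}.$$
Let $P(j,k)$ be the conditional probability that $x_{k+1}\in\mathcal A(x_j,\delta\varrho(j,k))$. For fixed $k$ these sets are disjoint, and a draw in the $j$th has $D_{k+1}\ge\delta\varrho(j,k)/2$. Hence
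$$\mathrm E\sum_{k<\tau}\sum_{j\le k}\varrho(j,k)^\eta P(j,k)\le2\Psi/\delta.\tag{15}$$

On $\mathcal A(x_i,\delta\varrho(i,m))$ we have $\lambda_i=1-o(1)$, so $z_m^2\le(1+o(1))(c_m-\underline M)^2/v_i$ there. At $x$, we have $z_m^2\ge(c_m-K)^2/((1-\epsilon/2)v_i)$. Since $c_m^2/v_i\ge(\log N)/C$, there is a constant $a_1>0$ with
$$p_m(x)\le N^{-a_1}\inf_{\mathcal A(x_i,\delta\varrho(i,m))}p_m.\tag{16}$$

Let $a_2=a_1/(2d+2)$. For given $i$ and $m$, a draw satisfies both (16) and $t\le N^{a_2}\varrho(i,m)$ with conditional probability at most $CN^{-a_1}(N^{a_2}/\delta)^dP(i,m)$. Such a draw has $D_n^\eta\le N^{a_2}\varrho(i,m)^\eta$. By (15), these draws contribute at most $CN^{-a_1/2}\delta^{-d-1}\Psi=o(\Psi)$.

*Step 4: draws next to a very close pair.* It remains to treat $t>N^{a_2}\varrho(i,m)$. For $l\ge2$, write $\varrho_l=\varrho(j,l-1)$, where $x_j$ is the earlier point nearest to $x_l$. We claim that, for a constant $a_3>0$, some $l<n$ satisfies
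$$\|x_l-x\|\le2t,\qquad\varrho_l/D_l\ge N^{a_3},\qquad t\le\varrho_l(\varrho_l/D_l)^{1/2}.\tag{17}$$

By (14), $B(x,4t)$ holds at most a constant number $I$ of data points. Let $j\le k\le m$ and $x_j\in B(x,2t)$. Again by (14), the term $N$ and the points outside $B(x,4t)$ contribute at most $Ct^{-b}$ to $\varrho(j,k)^{-b}$. If $\varrho(j,k)/t$ is sufficiently small, $x_j$ must therefore have a neighbor within $C\varrho(j,k)$ among the first $k$ draws. The later point $x_l$ of this pair has
$$l\le k,\qquad D_l\le C\varrho(j,k),\qquad\|x_l-x_j\|\le C\varrho(j,k).$$

Apply this first to $(j,k)=(i,m)$, obtaining $D_l/t\le CN^{-a_2}$. Stop if $\varrho_l\ge t(D_l/t)^{1/3}$. Otherwise repeat, with $k=l-1$ and with $x_j$ the earlier point nearest to $x_l$.

Each repetition lowers $l$ and replaces $D_l/t$ by at most $C(D_l/t)^{1/3}$. During the first $I+1$ rounds we thus have $D_l/t\le CN^{-a_2/3^I}$, and all points involved stay within $o(t)$ of $x_i$. The points found are distinct, so the procedure stops within $I$ rounds. At that time $\varrho_l/D_l\ge(t/D_l)^{2/3}$ and $t/\varrho_l\le(t/D_l)^{1/3}$, which gives (17).

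Charge draw $n$ to this $l$. For fixed $l$, only boundedly many charged draws have $t$ in a given dyadic interval, as (14) shows when applied to the last of them. The sum of $D_n^\eta$ charged to $l$ is therefore at most
$$C\varrho_l^\eta(\varrho_l/D_l)^{1/2}\,1\{\varrho_l/D_l\ge N^{a_3}\}.$$

By (12) and Proposition 1(i), for $l\le\tau$ and $u\le\delta/2$, draw $l$ falls within $u\varrho(j,l-1)$ of $x_j$ with conditional probability at most $C(u/\delta)P(j,l-1)$. Sum over dyadic $u\le2N^{-a_3}$ and apply (15). The total expected charge is at most $CN^{-a_3/2}\delta^{-2}\Psi=o(\Psi)$.

Altogether, $\Psi\le\Psi/2+o(\Psi)+O(N^{d/b})$. This contradicts Step 1, because $1-A\eta>d/b$. □

**Remark 2.** If the recorded means are also truncated from above, then $\mathcal S=\Omega$ w.p.1 for every $b$ and $s$, whatever the noise tail. Indeed, (2) then bounds $z_m$ on the inner half of any empty ball, so each draw lands there with probability bounded below. The original algorithm truncates only from below, which suffices on a finite set.

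## 6. Conclusions

The convergence theorem for the unmodified GPS algorithm does not extend to continuous sets, and it is not uniform over finer grids. Under Conditions 1–3, no fixed choice of the tuning parameters prevents the search from collapsing onto a set of dimension zero, and no choice among the visited solutions repairs the damage. Truncating the sample means from above restores exploration.

These results are asymptotic. The gap in Theorem 1 is random and may be very small, so there is no conflict with the good finite-budget performance reported by Sun et al. (2014). Theorem 3 concerns the visited solutions and does not assert that the reported one converges.

Three questions remain open. We do not know what happens for tails strictly between Gaussian and exponential, whether Theorem 3 holds when $b\le d$ or $s>1$, or whether the horizon in Theorem 2 can be lengthened substantially.

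## Appendix. Proof of Proposition 1

By the volume bound for $\mathcal A$, it suffices to show that $p_m(x)\le2p_m(x')$ for $x,x'\in\Omega$ with $0<\|x-a\|\le\|x'-a\|\le\delta\rho$. Put $\varepsilon=H^{-5}$, so that $\delta\le\varepsilon$ and $\delta^b\le\varepsilon$. Every data point $x_j\ne a$ is at distance at least $\rho$ from $a$. By Condition 2, $w(\|\cdot-x_j\|)$ therefore varies by a factor $1+O(\varepsilon)$ on $\Omega\cap B(a,\delta\rho)$.

*Case (i).* Let $a=x_i$. On the ball, $1-\lambda_i\le C\delta^b\le C\varepsilon$. Using (2), we obtain
$$c_m-\mu_m=c_m-y_i+O(\varepsilon H),\qquad\tilde\sigma_m^2\le C(\varepsilon+\rho^\alpha)\le C\varepsilon,\qquad V_m\ge v_0/2.$$
We also have $\lambda_j(x')\ge(1-C\varepsilon)\lambda_j(x)$ for every $j$. This is clear for $j=i$. For $j\ne i$, it follows from
$$\lambda_j(x)=\lambda_i(x)\,\frac{w(\|x-x_j\|)}{w(\|x-a\|)}$$
and the monotonicity of $w$. Hence $V_m(x')\ge(1-C\varepsilon)V_m(x)$. It follows that $z_m(x)\le CH$ and $z_m(x')\le z_m(x)+C\varepsilon H$. Thus
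$$\log p_m(x)-\log p_m(x')\le C\varepsilon H^2\le\log2.$$

*Case (ii).* Every weight varies by a factor $1+O(\varepsilon)$ on the ball, and so does $c_m-\mu_m=\sum_j\lambda_j(c_m-y_j)$. The brackets in (1) are nonnegative and, by (3), vary by $O(\rho^\alpha)=O(e^{-2H})$. Since $V_m\ge v_0e^{-H}$, the variance also varies by a factor $1+O(\varepsilon)$. Hence $|z_m-z_m(a)|\le C\varepsilon H^2$ on the ball, and $\log p_m$ varies by at most $C\varepsilon H^4\le\log2$. □

## References

Bull AD (2011) Convergence rates of efficient global optimization algorithms. *J. Machine Learn. Res.* 12:2879–2904.

Chia YL, Glynn PW (2013) Limit theorems for simulation-based optimization via random search. *ACM Trans. Modeling Comput. Simulation* 23(3):Article 16.

Devroye L, Krzyżak A (2002) Random search under additive noise. Dror M, L'Ecuyer P, Szidarovszky F, eds. *Modeling Uncertainty* (Kluwer, Boston).

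Fefferman C, de la Llave R (1986) Relativistic stability of matter I. *Rev. Mat. Iberoamericana* 2:119–213.

Shepard D (1968) A two-dimensional interpolation function for irregularly-spaced data. *Proc. 23rd ACM National Conf.*, 517–524.

Sun L, Hong LJ, Hu Z (2014) Balancing exploitation and exploration in discrete optimization via simulation through a Gaussian process-based search. *Oper. Res.* 62(6):1416–1438.

Sun W, Hu Z, Hong LJ (2018) Gaussian mixture model-based random search for continuous optimization via simulation. *Proc. 2018 Winter Simulation Conf.* (IEEE, Piscataway, NJ).

Vazquez E, Bect J (2010) Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Planning Inference* 140(11):3088–3095.

Wang J, Wang H, Ng SH, Petra CG (2025) Bayesian optimization with expected improvement: No regret and the choice of incumbent. Preprint, arXiv:2508.15674.

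Wang X, Hong LJ, Jiang Z, Shen H (2025) Gaussian process-based random search for continuous optimization via simulation. *Oper. Res.* 73(1):385–407.

Yarotsky D (2013) Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56(4):1773–1790.
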